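# Does post-training need to know the reward tail? The price of adaptation for test-time scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A language model deployed with best-of-$N$ sampling is usually trained with only $m\ll N$ rollouts per prompt. Tail-extrapolation methods bridge this gap by assuming a specific form, such as a Gaussian, for the upper tail of the reward distribution. With no assumption at all, $m$ must be at least of order $\sqrt N$. We show that the tails need some structure, but the learner need not know which. Take any family of per-prompt reward distributions and any fixed accuracy. If some algorithm designed for that family succeeds with $k$ rollouts per prompt, then a single algorithm that is not told the family succeeds with $O(k\log N)$. No smoothness or parametric form is required, zero–one rewards are included, and the factor $\log N$ is necessary. When the whole distribution of the best-of-$N$ reward is predictable, an explicit max–min objective achieves this overhead with a number of prompts linear in $N$. We also characterize the price of adaptation for every test-time strategy that aggregates independent samples. It is polynomial in $N$ for plurality voting and for selection by an imperfect verifier.

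## 1 Introduction

Best-of-$N$ sampling draws $N$ responses to a prompt and keeps the one with the highest reward. Its value depends on events of probability about $1/N$, which a training group of $m\ll N$ rollouts rarely contains. Unbiased policy gradients for this objective use groups of size at least $N$ (Chow et al., 2024; Tang et al., 2025; Walder and Karkhanis, 2025).

Li, Qian and Mou (2026a) showed that small groups suffice when the reward distribution of every prompt has an exactly Gaussian upper tail. They asked for methods that adapt to any tail structure, for a treatment of zero–one rewards, and for extensions to other test-time strategies. Later work gave reason for pessimism. For unrestricted success probabilities, Zhang, Wen and Chen (2026) proved that pass@$N$ can be estimated consistently from $n$ prompts if and only if $N=o(\min\{m^2,m\log n\})$. These results leave open the case between a known tail model and no structure:

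> *If some unknown rule extrapolates correctly from small groups, can we train with small groups without being given the rule?*

The difficulty is that a learner who never sees a large group has no direct way to check an extrapolation. We show that it can check one indirectly. Our contributions are as follows.

- **Adaptation to every tail family.** One learner matches every family-specific algorithm, up to a constant factor in regret, with groups larger by a factor $O(\log N)$ at fixed accuracy. No learner achieves a smaller order, even for two known families with zero–one rewards (Theorem 1).
- **Finite-sample guarantees.** Given a list of bounded candidate rules, the number of prompts needed to evaluate a policy is polynomial in $N$ and logarithmic in the length of the list (Theorem 2). For distributional forecasts it is linear in $N$ (Theorem 3). In particular, for bounded rewards the Gaussian tail shape can be replaced by an arbitrary unknown shape (Corollary 1).
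- **A characterization for general strategies.** Up to factors depending on the accuracy, the group size needed for adaptation is the minimum of $\deg T+k\log\|T\|$ over polynomials $T$ that separate level sets of the strategy's value (Theorem 4).

Appendix A discusses related work and the origins of the techniques.

## 2 Problem setup and test-time-aware objective

### 2.1 Rollouts and the objective

Prompts $x$ are drawn independently from $P_X$. A rollout of a policy $\pi$ on $x$ produces a *record* in $\Omega=\mathcal Z\times\mathcal U$, with law $F_{\pi,x}$. The first coordinate is the *outcome* used by the test-time strategy. The second holds any other information available to the learner, such as prompt features or response length. We take both sets to be finite. The upper bound in Theorem 1 does not depend on their sizes, and Theorem 3 does not use finiteness.

Write $\Delta(\mathcal Z)$ for the set of laws on $\mathcal Z$. A test-time strategy is described by a continuous value function $V:\Delta(\mathcal Z)\to[0,1]$, which we apply to laws on $\Omega$ through their first marginal. For best-of-$N$, the outcome is a reward $R\in[0,1]$ and
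$$V_N(F)=\mathbb E_F\max_{i\le N}R_i=\int_0^1\bigl(1-F(R\le t)^N\bigr)\,dt .$$
Zero–one rewards give pass@$N$. The objective is $J(\pi)=\mathbb E_x V(F_{\pi,x})$.

A learner with *group size* $m$ receives $n$ prompts and a finite policy class $\Pi$. It requests rollouts of policies in $\Pi$ adaptively, with at most $m$ on each prompt. It observes their records and returns $\hat\pi\in\Pi$. Its regret is $\max_{\pi\in\Pi}J(\pi)-J(\hat\pi)$. Subtracting a known penalty from $J$, such as a KL term, does not affect the upper bounds.

Throughout, $C$ denotes an absolute constant, and subscripts show any other dependence.

### 2.2 Tail families and extrapolation rules

A *family* is any closed set $\mathcal F\subseteq\Delta(\Omega)$.

**Assumption 1.** $F_{\pi,x}\in\mathcal F$ for every prompt $x$ and every $\pi\in\Pi$.

A *rule of size $k$* is a function $g:\Omega^k\to\mathbb R$. Let $P_g(F)$ be its mean on $k$ independent records from $F$. The functions $P_g$ are exactly the polynomials in $F$ of degree at most $k$, because every monomial is the mean of a product of indicators. The rule is *$\varepsilon$-accurate* on $\mathcal F$ if
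$$\sup_{F\in\mathcal F}|P_g(F)-V(F)|<\varepsilon .$$
Let $\deg_\varepsilon(\mathcal F)$ be the smallest size of such a rule. This number determines what any algorithm that knows the family can achieve.

**Lemma 1.** *If $\deg_\varepsilon(\mathcal F)\le k$, a learner that knows $\mathcal F$ and has group size $k$ attains expected regret at most $2\varepsilon+o(1)$ as $n\to\infty$. If $\deg_\varepsilon(\mathcal F)>k$, then for every $n$, every learner with group size $k$ has expected regret at least $\varepsilon$ on some two-policy instance satisfying Assumption 1.*

The proof, a standard duality argument, is in Appendix B.

For an example, suppose rewards are distributed as $\mu+\sigma X$, where $\mu$ and $\sigma\ge0$ vary and the law of $X$ is fixed. Then $V_N=V_1+\kappa(V_2-V_1)$ for a constant $\kappa$ depending on $N$ and that law. The degree is at most two, and remains so after sufficiently fine rounding of the rewards. But $\kappa$ depends on the extreme tail of $X$, so the rule cannot be used without knowing that tail.

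### 2.3 The price of adaptation

Call a learner *$(k,\varepsilon,\delta)$-adaptive* if, for every family with $\deg_\varepsilon(\mathcal F)\le k$ and every fixed size of $\Pi$, its worst-case expected regret under Assumption 1 is at most $\delta+o(1)$ as $n\to\infty$. The learner knows $V,\Omega,k,\varepsilon,\delta$ but not $\mathcal F$. The rate of convergence may depend on $\mathcal F$.

**Theorem 1.** *Let $V=V_N$ and $0<\varepsilon\le1/200$.*

*(a) For all $k\ge1$ and $N\ge3/\varepsilon$, there is a $(k,\varepsilon,30\varepsilon)$-adaptive learner with group size*
$$m\le C\varepsilon^{-3}\log(1/\varepsilon)\,k\log N .$$

*(b) Let $N\ge N_0(\varepsilon)$ and $1\le k\le N^{1/3}$. There are two families with zero–one rewards, both with $\deg_\varepsilon\le k$, such that every learner with*
$$m\le\frac{k\log N}{16\log(16/\varepsilon)}$$
*has expected regret at least $1/5$ on a two-policy instance from one of them. This holds for every $n$, even if the learner may return a mixture of policies.*

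The two parts are proved in Appendices C.3 and D.2. By Lemma 1, part (a) covers every family on which *any* algorithm with group size $k$ has worst-case regret below $\varepsilon$. At fixed accuracy, not knowing the family therefore costs a factor $\Theta(\log N)$. For the location–scale example, $O_\varepsilon(\log N)$ rollouts per prompt suffice whatever the law of $X$.

## 3 Finite-sample estimators

We first estimate $J(\pi)$ for one policy and then pass to training. In this section, $\mathbb E$ applied to a function of $F$ averages over $F=F_{\pi,x}$ with $x\sim P_X$.

### 3.1 Testing one extrapolation rule against another

Suppose one rule predicts the value $a$ on some set of prompts, while another predicts $b$. If one of them is right, we need only decide between these two values. This is much easier than approximating $V$.

Define the level set
$$L_a^w=\{F\in\Delta(\mathcal Z):|V(F)-a|\le w\}.$$
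A *$w$-comparator* for $(a,b)$ is a polynomial $T$ with $T\ge1$ on $L_a^w$ and $T\le-1$ on $L_b^w$. Write $\|T\|=\sup_{\Delta(\mathcal Z)}|T|$.

**Lemma 2.** *Let $V=V_N$, $\varepsilon\le1/40$ and $N\ge3/\varepsilon$. Every pair with $|a-b|\ge10\varepsilon$ has a $3\varepsilon$-comparator that is the mean of a rule of size $r\le C\varepsilon^{-1}\log(1/\varepsilon)$ bounded by $3(N+1)^r/\varepsilon$.*

The proof is in Appendix C.1. The degree of this comparator does not grow with $N$, but its magnitude does. Before averaging it, we must therefore suppress all other prompts by a power of $N$. A polynomial of degree $O_\varepsilon(\log N)$ in the two predictions does this, which explains the overhead in Theorem 1.

**The estimator.** Let $V$ be any value function and $\varepsilon\le1/40$. Let $\mathcal G$ be a finite list of rules of size $k$, bounded by $B\ge2$. Fix a grid of at most $9/\varepsilon$ points in $[-4,4]$ that comes within $\varepsilon/2$ of every point of that interval.

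Suppose that every grid pair with $|a-b|\ge\gamma$ has a $3\varepsilon$-comparator $T_{a,b}$. Suppose also that $\|T_{a,b}\|\le W$ and that $T_{a,b}$ is the mean of a rule of size $r$ bounded by $W'$, where $W,W'\ge1$. Let $j$ be the least even integer with $j\ge128\varepsilon^{-2}\log(25W/\varepsilon)$. For $g,h\in\mathcal G$ and such a grid pair, set
$$\Psi=\Bigl(1-\frac{(P_g-a)^2+(P_h-b)^2}{128}\Bigr)^j,\qquad S(g,h,a,b)=\mathbb E[\Psi\,T_{a,b}].\tag{1}$$
Put $\lambda=e^{-j\varepsilon^2/128}$ and $\tau=\varepsilon^3\lambda/2000$.

A product of polynomials is estimated without bias by applying their rules to disjoint blocks of rollouts and multiplying the results. Hence $m=r+2jk$ rollouts per prompt give unbiased estimates of $S(g,h,a,b)$, $\mathbb E(P_g/2)^{2j}$ and $\mathbb EP_g$. Average these over the prompts and proceed as follows.

1. Keep the rules $g$ whose estimate of $\mathbb E(P_g/2)^{2j}$ is at most $2$.
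2. Call a kept rule $h$ *refuted* if the estimate of $S(g,h,a,b)$ exceeds $2\tau$ for some kept $g$ and some pair $(a,b)$.
3. Return the estimate $\hat J$ of $\mathbb EP_h$ for any kept, unrefuted $h$. Return zero if there is none.

**Theorem 2.** *Suppose Assumption 1 holds and some rule in $\mathcal G$ is $\varepsilon$-accurate on $\mathcal F$. With group size $m=r+2jk$ and*
$$n\ge B^{Cj}(W')^2\log(2|\mathcal G|/\eta)$$
*prompts, $|\hat J-J(\pi)|\le\gamma+5\varepsilon$ with probability at least $1-\eta$.*

The proof is in Appendix C.2. For best-of-$N$, Lemma 2 gives error $15\varepsilon$ with $m=O_\varepsilon(k\log N)$ and $n=N^{C_\varepsilon\log B}\log(2|\mathcal G|/\eta)$.

### 3.2 A pooled objective

A tail model usually predicts the whole distribution of the best-of-$N$ reward. In that case there is a simpler and cheaper method.

Write $G_F(t)=F(R\le t)^N$. A *forecaster of size $k$* maps $k$ records to a measurable function $t\mapsto h_t\in[0,1]$. It is *$\varepsilon$-valid* on $\mathcal F$ if, for every $F\in\mathcal F$ and every real $t$,
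$$\mathbb P_F\bigl(G_F(t-\varepsilon)-\varepsilon\le h_t\le G_F(t+\varepsilon)+\varepsilon\bigr)\ge\tfrac34 .\tag{2}$$

A *critic* maps the first $m-1$ records of a group to a measurable function $t\mapsto u_t\in[0,1]$. Together with the last reward $R_m$, it defines the group reward
$$Y_u=\int_0^1\Bigl[1-u_t^N+Nu_t^{N-1}\bigl(u_t-\mathbb I\{R_m\le t\}\bigr)\Bigr]dt .\tag{3}$$
For a class $\mathcal H$ of critics, the training objective is $\max_\pi\min_{u\in\mathcal H}\mathbb E_\pi Y_u$.

Each forecaster induces a critic. Let $s$ be the least odd integer with $s\ge8\log(N/\varepsilon)$, and take $m=sk+1$. Let $\bar h_t$ be the median of the forecasts from $s$ disjoint blocks, and set $u_t^N=(\bar h_{t-\varepsilon}-\varepsilon)_+$.

**Theorem 3.** *Let $V=V_N$ with $N\ge2$, and let $\varepsilon\le1/5$. Suppose Assumption 1 holds and a finite class $\mathcal H$ contains the critic induced by some $\varepsilon$-valid forecaster of size $k$, so that $m=O(k\log(N/\varepsilon))$. Then for every $\pi\in\Pi$,*
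$$J(\pi)\le\min_{u\in\mathcal H}\mathbb E_\pi Y_u\le J(\pi)+5\varepsilon .$$
*With $n\ge CN\varepsilon^{-2}\log(2|\mathcal H|/\eta)$ prompts, the empirical minimum is within $6\varepsilon$ of $J(\pi)$ with probability at least $1-\eta$.*

The proof is in Appendix C.4. Among all critics, the minimizer is the predictive distribution function $u_t=\mathbb P(R_m\le t\mid\text{first }m-1\text{ records})$. The objective thus pools the rare high rewards of prompts whose small groups look alike.

**Corollary 1.** *Let rewards lie in $[0,1]$, and suppose $(1-\alpha)^N\le\varepsilon/2$. Suppose every $F_{\pi,x}$ has reward quantile function $\mu_{\pi,x}+\sigma_{\pi,x}Q_0$ on $(1-\alpha,1)$, for one unknown nondecreasing function $Q_0$. Normalize $Q_0$ to have averages $0$ and $1$ on the lower and upper halves of this interval, and suppose $|Q_0|\le\kappa$. Then the conclusions of Theorem 3 hold for a class $\mathcal H$ that does not depend on $Q_0$, with*
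$$m\le\frac{C\kappa^2}{\alpha^2\varepsilon^2}\log\frac N\varepsilon,\qquad\log|\mathcal H|\le\frac C\varepsilon\log\frac\kappa\varepsilon .$$

This is the tail assumption of Li, Qian and Mou (2026a) with the Gaussian replaced by an arbitrary bounded shape, which may have atoms and gaps. The rest of the distribution is unrestricted.

### 3.3 Implications for post-training

**Proposition 1.** *Suppose an estimator evaluates any one policy within $e$ with probability at least $1-\eta$, using $n$ independent groups of size $m$.*

*(a) Returning the policy with the largest estimate gives regret at most $2e$ with probability at least $1-|\Pi|\eta$.*

*(b) For each $g\in\mathcal G$, let $\pi_g\in\Pi$ maximize $\mathbb E_\pi g$ up to $\varepsilon_{\rm opt}$. If $\mathcal G$ contains an $\varepsilon$-accurate rule, applying (a) to these policies alone gives regret at most $\varepsilon_{\rm opt}+2\varepsilon+2e$ with probability at least $1-|\mathcal G|\eta$.*

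*(c) Suppose records are functions of the prompt and response. Suppose also that a policy $\pi_{\rm ref}$ can be sampled, with known ratios $\pi/\pi_{\rm ref}\le D$ for an integer $D$. Then $O(n+\log(|\Pi|/\eta))$ groups of size $Dm$ serve all policies at once, with additional failure probability $\eta$.*

In (b), each $\pi_g$ can be trained with ordinary policy gradients on groups of size $k$. The cost of adaptation is then additive and does not depend on the policy class. By (c), the pooled objective attains regret $12\varepsilon$ from $O(N\varepsilon^{-2}\log(2|\mathcal H||\Pi|/\eta))$ prompts in total.

The next proposition shows that three features of these guarantees are unavoidable.

**Proposition 2.** *Let $V=V_N$ with $N$ large. Each statement below holds for a pair of families that admit exact rules of size one.*

*(a) Regret below $1/5$ on both families requires $nm>N/10$.*

*(b) If Assumption 1 may fail on a fraction $\zeta\le1/100$ of prompts, regret below $1/5$ requires $m>\sqrt{\zeta N/2}$.*

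*(c) Estimating $J$ within $1/200$ with probability $3/4$ requires $n\ge N^2/(Cm^2)$. Hence the linear cost in Theorem 3 cannot be obtained from an accurate rule alone.*

The proofs are in Appendices C.3 and D.3.

## 4 General test-time strategies

For any value function $V$, let $m_{\rm ad}(k,\varepsilon,\delta)$ be the least group size at which a $(k,\varepsilon,\delta)$-adaptive learner exists for every finite $\mathcal U$. Define the *comparison cost*
$$\mathcal C_k(w,\gamma)=\sup_{|a-b|\ge\gamma}\ \min_T\ \bigl\{\deg T+k\log\max(1,\|T\|)\bigr\},$$
where $T$ ranges over the $w$-comparators for $(a,b)$. By the Weierstrass theorem, this is finite when $\gamma>2w$.

**Theorem 4.** *For every $V$, every $k\ge1$, and $0<40\varepsilon\le\delta\le1$,*
$$\frac{\mathcal C_k(\varepsilon/2,\,5\delta)}{2\log(16/\varepsilon)}-k\ \le\ m_{\rm ad}(k,\varepsilon,\delta)\ \le\ \frac C{\varepsilon^2}\Bigl(\mathcal C_k(3\varepsilon,\,\delta/4)+k\log\frac1\varepsilon\Bigr).$$

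The proof is in Appendices C.3 and D.4. For a known family, the group size is set by the degree needed to approximate $V$ on it. For an unknown family, it is set by the degree and magnitude needed to separate values of $V$. This criterion distinguishes strategies that look similar.

**Proposition 3.** *Fix $0<40\varepsilon\le\delta\le1/5$, and let $N$ be large.*

*(a) Suppose outcomes are binary, the strategy uses at most $N$ samples, and its value is monotone in the success probability. Then $m_{\rm ad}(k,\varepsilon,\delta)\le C\varepsilon^{-2}k\log(N/\varepsilon)$. This includes pass@$N$ and two-way majority voting.*

*(b) For plurality voting with abstentions and sufficiently many possible answers, $m_{\rm ad}(1,\varepsilon,\delta)\ge c_\varepsilon(N/\log N)^{1/5}$.*

*(c) For best-of-$N$ selection by a verifier that may rank outcomes differently from the true reward, $m_{\rm ad}(1,\varepsilon,\delta)\ge c_\varepsilon N^{1/3}$ in the worst case.*

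The proof is in Appendix D.5.

## 5 Discussion

For best-of-$N$ deployment, knowledge of the tail family is worth a logarithmic factor in group size. For plurality voting and imperfect verifiers it can be worth a polynomial factor. Knowledge of the family can also save total compute, since an adaptive learner must draw at least of order $N$ rollouts across all prompts.

The results are theoretical, and we report no experiments. Several questions remain.

- The bounds match in $k$ and $N$, but not in $\varepsilon$.
- The learner in Theorem 1 enumerates all rules, so it is not computationally efficient. Objective (3) can be optimized by gradient methods, but we have not analyzed their convergence.
- Our families constrain each prompt separately, and our strategies aggregate independent samples. Population-level assumptions and tree search need a different model.

## A Additional related work

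**Extrapolation under a specified model.** Li, Qian and Mou predict best-of-$N$ values (2026b) and their gradients (2026a) under a Gaussian tail. Kazdan et al. (2025) fit a Beta distribution to success probabilities, and Hsu et al. (2026) estimate a tail index at inference time. Each fixes a model class in advance.

**Limits without a model.** Singh and Singh (2026) show that pass@$N$ is generically not identified from smaller groups. Zhang, Wen and Chen (2026) determine the exponential order of the minimax error for unrestricted success probabilities. Their adaptivity concerns sequential sampling, whereas ours concerns an unknown family. Their Theorems 1 and 2 contain the evaluation version of Lemmas 1 and 3 for that setting. For the underlying duality, see Donoho and Liu (1991) and Polyanskiy and Wu (2019). The rare-success argument in Proposition 2(a) is standard and appears for max@$k$ in Poiani et al. (2026).

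**Techniques.** Cai and Low (2005) study the cost of adaptation for linear functionals, and Vandermeulen and Scott (2019) identify finite mixtures from grouped samples. Our pairwise tests follow the tournaments of Devroye and Lugosi (2001) and, more closely, the joint level sets of Xie and Jiang (2021). Comparators are a form of polynomial threshold function. We build them by clearing the denominators of rational approximations, as in Beigel, Reingold and Spielman (1995). Parts (b) and (c) of Proposition 3 adapt arguments of Minsky and Papert (1969) and Beigel (1994). Objective (3) uses the Fenchel representation of a concave utility (Zhang et al., 2020), and it acts as a learned reward transformation in the spirit of Balashankar et al. (2024).

## B Proofs for the problem setup

**Lemma 3.** *Consider two instances with the same class $\Pi$. Suppose that for all $\pi_1,\dots,\pi_m\in\Pi$, the joint law of rollouts of $\pi_1,\dots,\pi_m$ on one random prompt is the same in both. Then every learner with group size $m$ has the same output distribution in both.*

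*Proof.* The probability of a transcript is a product of two kinds of factors. The first are the probabilities of the learner's choices given the past, which do not depend on the instance. The second are the factors $\mathbb E_x\prod_iF_{\pi_i,x}(\omega_i)$, one for each prompt. Each has at most $m$ terms, so these agree by hypothesis. ∎

*Proof of Lemma 1.* If $g$ is $\varepsilon$-accurate, its sample mean under each policy converges to within $\varepsilon$ of $J(\pi)$, uniformly over instances. Maximizing the sample mean proves the first claim.

Otherwise, $V$ has distance at least $\varepsilon$ in $C(\mathcal F)$ from the polynomials of degree at most $k$. By the Hahn–Banach and Riesz theorems, some signed measure $\nu$ of total variation one annihilates these polynomials and has $\int V\,d\nu\ge\varepsilon$. Since $\nu$ annihilates constants, $2\nu_+$ and $2\nu_-$ are probability measures. They give the same law to $k$ records, and their mean values differ by at least $2\varepsilon$.

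On each prompt, draw the laws of the two policies independently, one from each measure. By Lemma 3, the two assignments of measures to policies are indistinguishable. Under one of them the learner picks the worse policy with probability at least $1/2$. ∎

## C Proofs of the upper bounds

### C.1 Proof of Lemma 2

If either level set is empty, a constant $\pm1$ is a comparator. Assume that neither is empty and, by symmetry, that $a>b$.

Let $e_\ell(y)=\sum_{i\le\ell}y^i/i!$. We use the bound of Cody, Meinardus and Varga (1969):
$$0\le1/e_\ell(y)-e^{-y}\le2^{-\ell}\qquad(y\ge0).\tag{4}$$
To verify it, note that for $d>\ell$ the coefficient of $y^d/d!$ in $e^ye_\ell(y)$ is $\sum_{i\le\ell}\binom di\ge2^\ell$. Hence $e^y-e_\ell(y)\le2^{-\ell}e^ye_\ell(y)$.

Take $L=\lceil3/\varepsilon\rceil$ and $\ell=\lceil\log_2(3/\varepsilon)\rceil$. For $1\le i\le L$, let $p_i=F(R\ge i/L)$, which is linear in $F$. Define
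$$\widetilde V=1-\frac1L\sum_{i=1}^L\frac1{e_\ell(Np_i)},\qquad Q=\prod_{i=1}^Le_\ell(Np_i)\ge1 .$$
Rounding rewards down to multiples of $1/L$ shows that $V_N$ is within $1/L$ of $1-L^{-1}\sum_i(1-p_i)^N$. Also $|(1-p)^N-e^{-Np}|\le1/N$ on $[0,1]$. Together with (4), this gives $|\widetilde V-V_N|\le\varepsilon$.

On $L_a^{3\varepsilon}$ we have $V_N\ge(a+b)/2+2\varepsilon$, and on $L_b^{3\varepsilon}$ we have $V_N\le(a+b)/2-2\varepsilon$. Therefore
$$T=\varepsilon^{-1}Q\,\bigl(\widetilde V-(a+b)/2\bigr)$$
is a comparator. It is a polynomial in $p_1,\dots,p_L$ of degree at most $r=\ell L$. Since $e_\ell(N)\le(N+1)^\ell$, its coefficients have absolute sum at most $3(N+1)^r/\varepsilon$. Replacing each monomial by a product of indicators on distinct rollouts gives the required rule. ∎

### C.2 Proof of Theorem 2

Let $g_*$ be an accurate rule and write $P_*=P_{g_*}$. On $\mathcal F$ we have $|P_*-V|\le\varepsilon$ and $|P_*|\le2$. The choice of $j$ gives
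$$\lambda\le\frac{\varepsilon}{25W},\qquad4^{-j}\le\lambda^4,\qquad7W\lambda^4\le\tau .\tag{5}$$

**Estimation error.** The expression raised to the power $j$ in (1) is the mean of a rule of size $2k$ bounded by $1+2(B+4)^2/128\le B^2$. So every statistic we average is bounded by $B^{2j}W'$. There are at most $2|\mathcal G|+81|\mathcal G|^2/\varepsilon^2$ such statistics, and $\tau\ge4^{-j}$ by (5). By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ every estimate has error less than $\tau$. We work on this event. Then $g_*$ is kept, and every kept rule satisfies
$$\mathbb E(P_g/4)^{2j}\le3\cdot4^{-j}.\tag{6}$$

**Localization.** Fix kept rules $g,h$ and a grid pair $(a,b)$. Let $X=(P_g-a)^2+(P_h-b)^2$ and $y=\max(|P_g|,|P_h|)$. If $y\le4$, then $X\le128$ and $\Psi\le e^{-jX/128}$. If $y>4$, then $X\le8y^2$ and $|1-X/128|\le(y/4)^2$. Since $j$ is even,
$$0\le\Psi\le e^{-jX/128}+(P_g/4)^{2j}+(P_h/4)^{2j}.$$
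By (5) and (6),
$$\mathbb E\bigl[\Psi\,|T_{a,b}|\,\mathbb I\{X>4\varepsilon^2\}\bigr]\le W(\lambda^4+6\cdot4^{-j})\le\tau .\tag{7}$$

**The accurate rule is not refuted.** Take $h=g_*$. Where $X\le4\varepsilon^2$, we have $|V-b|\le3\varepsilon$, and so $T_{a,b}\le-1$. By (7), $S(g,g_*,a,b)\le\tau$. Its estimate is therefore below $2\tau$.

**Every inaccurate rule is refuted.** Let $h$ be kept, put $D=|P_h-P_*|$, and suppose $\mathbb ED>\gamma+3\varepsilon$. Where $|P_h|>4$, we have $D\le6(P_h/4)^{2j}$. That region contributes at most $18\cdot4^{-j}\le\varepsilon$ to $\mathbb ED$. Elsewhere $D\le6$. Hence
$$\mathbb P\bigl(|P_h|\le4,\ D>\gamma+\varepsilon\bigr)\ge\varepsilon/6 .$$
Round $(P_*,P_h)$ to the grid on this event. Some pair $(a,b)$ with $|a-b|\ge\gamma$ then satisfies
$$\mathbb P\bigl(|P_*-a|\le\varepsilon/2,\ |P_h-b|\le\varepsilon/2\bigr)\ge\varepsilon^3/500 .$$

Consider $S(g_*,h,a,b)$. On the last event, $X\le\varepsilon^2/2$ and $\Psi\ge(1-\varepsilon^2/256)^j\ge\lambda$. Wherever $X\le4\varepsilon^2$, we have $|V-a|\le3\varepsilon$, and so $T_{a,b}\ge1$. With (7), this gives
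$$S(g_*,h,a,b)\ge\varepsilon^3\lambda/500-\tau=3\tau ,$$
so $h$ is refuted.

A kept, unrefuted rule therefore exists, and any such rule has $\mathbb E|P_h-P_*|\le\gamma+3\varepsilon$. It follows that $|\hat J-J(\pi)|\le\tau+\gamma+4\varepsilon\le\gamma+5\varepsilon$. ∎

### C.3 From evaluation to training

*Proof of Proposition 1.* Part (a) is a union bound. For (b), the policy trained on an accurate rule has regret at most $\varepsilon_{\rm opt}+2\varepsilon$, and (a) applies to the list of trained policies.

For (c), draw $Dm$ responses from $\pi_{\rm ref}$ on each prompt. For each $\pi$, accept a response $y$ with probability $\pi(y\mid x)/(D\pi_{\rm ref}(y\mid x))$. The number accepted is $\mathrm{Bin}(Dm,1/D)$, independently of $x$, and it is at least $m$ with probability at least $1/2$. Given this event, the first $m$ accepted responses are independent draws from $\pi(\cdot\mid x)$. A Chernoff bound and a union bound give $n$ usable groups for every policy. ∎

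*Proof of Theorem 1(a) and of the upper bound in Theorem 4.* For an integer $B\ge2$, let $\mathcal G_B$ be the finite list of all rules of size $k$ with values in $B^{-1}\mathbb Z\cap[-B,B]$. If $\deg_\varepsilon(\mathcal F)\le k$, then $\mathcal G_B$ contains an $\varepsilon$-accurate rule for all large $B$, because accuracy is defined by a strict inequality.

Divide the prompts evenly among the policies and apply Theorem 2 with $\mathcal G_B$. Let $B\to\infty$ and $\eta\to0$ slowly enough with $n$ that the sample size condition holds. This schedule does not depend on $\mathcal F$, and the group size $r+2jk$ does not depend on $B$. By Proposition 1(a), the expected regret is at most $2\gamma+10\varepsilon+o(1)$.

For Theorem 1(a), take $\gamma=10\varepsilon$. Lemma 2 gives $\log W\le C\varepsilon^{-1}\log(1/\varepsilon)\log N$, which yields the stated group size.

For Theorem 4, take $\gamma=\delta/4$, so that $2\gamma+10\varepsilon\le\delta$. With $\mathcal C=\mathcal C_k(3\varepsilon,\delta/4)$, we may choose comparators with $r\le\mathcal C$ and $\log W\le\mathcal C/k$. Then $r+2jk\le C\varepsilon^{-2}(\mathcal C+k\log(1/\varepsilon))$. ∎

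### C.4 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* When $R_m\le t$, the integrand in (3) equals $\mathbb P(\mathrm{Bin}(N,1-u_t)\ge2)$. Otherwise it equals $1+(N-1)u_t^N$. Thus $0\le Y_u\le N$.

Given $F$, the last reward is independent of $u$. Writing $f_t=F(R\le t)$, we get
$$\mathbb E[Y_u\mid F]-V_N(F)=\int_0^1\mathbb E[d(f_t,u_t)\mid F]\,dt,\qquad d(f,u)=f^N-u^N-Nu^{N-1}(f-u).$$
By convexity $d\ge0$, which proves the lower bound for every critic. We also have $d\le N$ always, and $d(f,u)\le f^N-u^N$ when $u\le f$.

Consider the critic induced by the valid forecaster. By (2) and Hoeffding's inequality, for each $t$,
$$G_F(t-2\varepsilon)-2\varepsilon\le u_t^N\le G_F(t)$$
except with probability $e^{-s/8}\le\varepsilon/N$. Its excess is therefore at most
$$\int_0^1\bigl(G_F(t)-G_F(t-2\varepsilon)+2\varepsilon\bigr)dt+\varepsilon\le5\varepsilon .$$

For the empirical statement, fix a critic with mean $y\ge J(\pi)$, and put $z=y-J(\pi)+\varepsilon$. The Chernoff bound for variables in $[0,N]$ gives
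$$\mathbb P\bigl(\bar Y_u<J(\pi)-\varepsilon\bigr)\le e^{-nz^2/(2Ny)}\le e^{-n\varepsilon^2/(4N)} .$$
The last step uses $z\ge\varepsilon$ when $y\le2$, and $z\ge y/2$ when $y>2$. The critic induced by the valid forecaster has mean at most $2$. By Bernstein's inequality, its sample mean exceeds its mean by $\varepsilon$ with probability at most $e^{-n\varepsilon^2/(5N)}$. A union bound completes the proof. ∎

*Proof of Corollary 1.* The averages of the reward quantile function $Q$ over the two halves of $(1-\alpha,1)$ are $\mu$ and $\mu+\sigma$. Define $\hat\mu$ and $\hat\sigma\in[0,1]$ in the same way from the empirical quantile function $\hat Q$ of $k$ rewards.

The $L^1$ distance between quantile functions equals that between distribution functions, so $\mathbb E\|\hat Q-Q\|_1\le1/(2\sqrt k)$. With probability at least $3/4$, both $|\hat\mu-\mu|$ and $|\hat\sigma-\sigma|$ are therefore at most $4/(\alpha\sqrt k)$. Taking $k=\lceil C\kappa^2/(\alpha\varepsilon)^2\rceil$ makes
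$$|\hat\mu-\mu|+\kappa|\hat\sigma-\sigma|\le\varepsilon/2$$
on this event.

Let $U$ be the maximum of $N$ uniform variables, conditioned to exceed $1-\alpha$, and let $X=Q_0(U)$. The distribution function of $\mu+\sigma X$ is uniformly within $(1-\alpha)^N\le\varepsilon/2$ of $G_F$. Round $X$ to a multiple of $\varepsilon/2$, and then round its distribution function to multiples of $1/\lceil2/\varepsilon\rceil$. Let $X'$ have the resulting law. This law belongs to a fixed list of at most $(C\kappa/\varepsilon)^{\lceil2/\varepsilon\rceil}$ laws.

The forecaster $h_t=\mathbb P_{X'}(\hat\mu+\hat\sigma X'\le t)$ satisfies (2), since the errors in reward and the errors in probability each total at most $\varepsilon$. Let $\mathcal H$ consist of the critics induced by all laws in the list. ∎

## D Proofs of the lower bounds

### D.1 Common tools

We use three classical facts. For the first two, see Rivlin (1974).

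**Markov's inequality.** A polynomial of degree $d$ on an interval of length $l$ satisfies $\sup|f'|\le(2d^2/l)\sup|f|$.

**Chebyshev growth.** Put $\Lambda=\log(16/\varepsilon)$, $\xi=\Lambda/k$ and $q_0=\tanh^2(\xi/2)$, so that $(1+q_0)/(1-q_0)=\cosh\xi$. Every polynomial of degree at most $m$ satisfies
$$\sup_{[0,1]}|f|\le e^{m\xi}\sup_{[q_0,1]}|f| .\tag{8}$$
With $\mathrm{Ch}_k$ the Chebyshev polynomial of degree $k$, define
$$c(q)=\mathrm{Ch}_k\Bigl(\frac{1+q_0-2q}{1-q_0}\Bigr)\Big/\cosh\Lambda .$$
Then $c(0)=1$, $|c|\le1$ on $[0,1]$, and $|c|\le\varepsilon/8$ on $[q_0,1]$.

**Representation.** Let $\mathcal B$ be compact, and let $\ell$ be a linear functional on a space of polynomials containing the constants. Suppose $\ell(1)=0$ and $|\ell(f)|\le2s_0\sup_{\mathcal B}|f|$. By the Hahn–Banach and Riesz theorems, there are nonnegative measures $\nu_\pm$ on $\mathcal B$, of equal mass $s\le s_0$, such that
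$$\ell(f)=\int f\,d\nu_+-\int f\,d\nu_- .\tag{9}$$

### D.2 Proof of Theorem 1(b)

There are two policies. A record consists of the policy's index and a zero–one reward with success probability $p$. For $i\in\{1,2\}$, let $\mathcal F_i$ contain the following laws:

- index $i$ with $p=1/N$;
- the other index with $p=0$;
- either index with any $p\in[q_0,1]$.

**Both families have degree at most $k$.** Let $v=1-(1-1/N)^N$, and let $\hat c$ be a rule of size $k$ with mean $c(p)$. Take
$$g_i=1-\bigl(1-v\,\mathbb I\{\text{index}=i\}\bigr)\hat c ,$$
where the index is read from the first record. In the three cases above, its error is at most $2k^2/N$, zero, and $\varepsilon/8+(1-q_0)^N$, respectively. The first bound uses Markov's inequality. Since $q_0\ge1/(Ck^2)$ and $k\le N^{1/3}$, all three are below $\varepsilon$ for large $N$.

**Two indistinguishable instances.** For polynomials $f(p_1,p_2)$ of degree at most $m$, let $\ell(f)=f(1/N,0)-f(0,1/N)$. Markov's inequality, followed by (8) in each variable, gives
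$$|\ell(f)|\le\frac{4m^2}N\sup_{[0,1]^2}|f|\le\frac{4m^2e^{2m\xi}}N\sup_{[q_0,1]^2}|f| .\tag{10}$$
The bound on $m$ implies $e^{2m\xi}\le N^{1/8}$ and $m^2\le N^{2/3}\log^2N$. Hence (9) holds on $[q_0,1]^2$ with $s=o(1)$.

On each prompt, draw the pair of success probabilities from
$$\frac{\delta_{(1/N,0)}+\nu_-}{1+s}\quad\text{in instance 1},\qquad\frac{\delta_{(0,1/N)}+\nu_+}{1+s}\quad\text{in instance 2}.$$
Instance $i$ satisfies Assumption 1 with $\mathcal F_i$. The two distributions have the same moments up to degree $m$, so Lemma 3 applies.

**Regret.** Suppose the output mixes the policies with weights $(\theta_1,\theta_2)$. Its regret in instance $i$ is at least
$$\frac{(1-\theta_i/N)^N-(1-1/N)^N-s}{1+s}.$$
By convexity, the average over the two instances is at least
$$\frac{(1-\frac1{2N})^N-(1-\frac1N)^N-s}{1+s}.\tag{11}$$
This tends to $e^{-1/2}-e^{-1}>0.238$. ∎

### D.3 Proof of Proposition 2

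For (a) and (b), delete the laws with $p\in[q_0,1]$ from the families in Appendix D.2. The rule $v\,\mathbb I\{\text{index}=i\}$ is then exact on $\mathcal F_i$.

(a) Take $\nu_\pm=0$. Generate the rewards by comparing independent uniform variables with the success probabilities. If $nm\le N/10$, the first $nm$ uniform variables all exceed $1/N$ with probability at least $0.9$. On this event the learner sees only zeros and returns the same output in both instances. Regret is always nonnegative here, so its average is at least $0.9$ times (11) with $s=0$. This exceeds $1/5$.

(b) Use only the first inequality in (10). It gives measures $\nu_\pm$ on $[0,1]^2$ with $s\le2m^2/N$. If $m\le\sqrt{\zeta N/2}$, at most a fraction $\zeta$ of prompts violate Assumption 1, and (11) exceeds $1/5$.

(c) Let $F_1$ give reward $1/2$ with probability $1/N$, and zero otherwise. Let $F_2$ give reward one with probability $p$, and zero otherwise. Choose $p$ so that $V_N(F_2)=V_N(F_1)$. As $N\to\infty$, this common value tends to $0.3160\ldots$, and $Np\to0.3798\ldots$. For $\bar F=(F_1+F_2)/2$, the value tends to $0.3356\ldots$.

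Both $\{F_1,F_2\}$ and $\{\bar F\}$ admit exact constant rules. Compare the group laws $(F_1^{\otimes m}+F_2^{\otimes m})/2$ and $\bar F^{\otimes m}$. Each sequence with exactly one nonzero reward has probabilities differing by $O(m/N^2)$. Two or more nonzero rewards occur with probability $O(m^2/N^2)$. The total variation distance is therefore $O(m^2/N^2)$, and distinguishing the instances requires $n\ge N^2/(Cm^2)$. ∎

### D.4 Proof of the lower bound in Theorem 4

Suppose $\mathcal C_k(\varepsilon/2,5\delta)>2(m+k)\Lambda$. We show that no learner with group size $m$ is adaptive.

**Nearly matching priors.** There is a pair with $|a-b|\ge5\delta$ for which every $(\varepsilon/2)$-comparator of degree at most $m$ has
$$\|T\|>e^{(m+k)\Lambda/k}=16e^{m\xi}/\varepsilon .$$
In particular, both level sets $L_a=L_a^{\varepsilon/2}$ and $L_b=L_b^{\varepsilon/2}$ are nonempty. Let
$$\Gamma=\max_{\deg f\le m,\ \|f\|\le1}\Bigl(\min_{L_a}f-\max_{L_b}f\Bigr)\ge0 .$$
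If $\Gamma>0$, centering and rescaling a maximizer gives a comparator of norm at most $4/\Gamma$. Hence $\Gamma\le\varepsilon e^{-m\xi}/4$. By the minimax theorem, there are probability measures $\rho_a$ on $L_a$ and $\rho_b$ on $L_b$ with
$$\Bigl|\int f\,d(\rho_a-\rho_b)\Bigr|\le\frac\varepsilon4e^{-m\xi}\|f\|\qquad\text{whenever }\deg f\le m .\tag{12}$$

**Two families of degree at most $k$.** Let $\mathcal U$ consist of a blank symbol $\emptyset$ and finitely many labels $v\in[0,1]$ that come within $\varepsilon/4$ of every point of $[0,1]$. Put $M_{q,v}=(1-q)\delta_\emptyset+q\delta_v$ and
$$\mathcal B=\bigl\{F\otimes M_{q,v}:\ |V(F)-v|\le\varepsilon/4,\ q\in[q_0,1]\bigr\}.$$
Identify $F$ with $F\otimes\delta_\emptyset$, and let $\mathcal F_a=L_a\cup\mathcal B$ and $\mathcal F_b=L_b\cup\mathcal B$.

Let $a'$ be $a$ clipped to $[0,1]$, and let $q_v$ denote the probability of label $v$. The polynomial
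$$a'+\sum_v(v-a')\bigl(1-c(q_v)\bigr)$$
has degree at most $k$. It equals $a'$ on $L_a$, and it equals $v-(v-a')c(q)$ at $F\otimes M_{q,v}$. Its error on $\mathcal F_a$ is therefore at most $\varepsilon/2$. The same construction works for $\mathcal F_b$.

**Exactly matching priors.** Let $f$ be a polynomial of degree at most $m$ on $\Delta(\Omega)$. For any $F\in\Delta(\mathcal Z)$, choose a label $v$ within $\varepsilon/4$ of $V(F)$. Applying (8) to $q\mapsto f(F\otimes M_{q,v})$ gives
$$|f(F\otimes\delta_\emptyset)|\le e^{m\xi}\sup_{\mathcal B}|f| .$$
By (12), the functional $\ell(f)=\int f\,d(\rho_a-\rho_b)$ then has a representation (9) on $\mathcal B$ with $s\le\varepsilon/8$. The priors
$$\frac{\rho_a+\nu_-}{1+s}\ \text{ on }\mathcal F_a,\qquad\frac{\rho_b+\nu_+}{1+s}\ \text{ on }\mathcal F_b$$
give the same law to $m$ records. Their mean values differ by at least $(5\delta-\varepsilon-s)/(1+s)>4\delta$.

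**Regret.** Let the first policy draw its law from one of these two priors. Let the second have a fixed law in $\mathcal B$ whose value is the midpoint of the two mean values. Such a law exists because $V$ is continuous on the simplex. The better policy differs between the two instances, and the wrong choice costs more than $2\delta$. By Lemma 3, the worst-case expected regret exceeds $\delta$ by a margin that does not depend on $n$. ∎

### D.5 Proof of Proposition 3

(a) Coupling the samples shows that $V$ is $N$-Lipschitz in the success probability $p$. If $|a-b|\ge10\varepsilon$, the sets $L_a^{3\varepsilon}$ and $L_b^{3\varepsilon}$, when nonempty, are intervals at distance at least $4\varepsilon/N$. A linear function of $p$ with norm at most $N/\varepsilon$ is then a comparator. Apply Theorem 4.

For (b) and (c), Theorem 4 reduces the claim to a lower bound on $\deg T+\log\|T\|$ for every $(\varepsilon/2)$-comparator $T$ between the values $0$ and $1$.

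(b) There is one correct answer, indexed by $0$, and there are $K$ wrong answers. The value is the probability that the correct answer gets strictly more of the $N$ votes than each wrong answer. For $t=1,\dots,2K$, set
$$p_0=\frac1{K+1}\Bigl(1-\frac1{8K^2}\Bigr),\qquad p_i(t)=\frac1{K+1}\Bigl(1-\frac{(t-2i)^2}{4K^2}\Bigr)\quad(1\le i\le K),$$
and put the remaining mass on abstention.

For even $t$, one wrong answer is more likely than the correct one by $1/(8K^2(K+1))$. For odd $t$, every wrong answer is less likely by at least that amount. If two answers have probabilities $p>p'$, a Chernoff bound shows that the second gets at least as many votes with probability at most $\exp(-N(\sqrt p-\sqrt{p'})^2)$. So the value is within
$$K\exp\Bigl(-\frac N{256K^4(K+1)}\Bigr)$$
of $t\bmod2$. This is at most $\varepsilon/2$ for $K=\lfloor c_\varepsilon(N/\log N)^{1/5}\rfloor$.

Thus $t\mapsto T(p(t))$ changes sign at least $2K-1$ times. It is a polynomial of degree at most $2\deg T$, so $\deg T\ge K$.

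(c) Let the outcomes be $0,\dots,K$ with $K=\lfloor N^{1/3}\rfloor$. The verifier prefers larger outcomes, and the true reward is the parity of the outcome. Put $p_*=\log(2/\varepsilon)/N$.

For $i\ge1$, say that a law has *type $i$* if each outcome $1,\dots,i$ has probability in $[p_*,1/K]$ and all remaining mass is on $0$. Type $0$ is the point mass at $0$. A law of type $i$ has value within $\varepsilon/2$ of $i\bmod2$.

Let $r=\deg T$. If $2r^2Kp_*>1/4$, then $r\ge c_\varepsilon N^{1/3}$ and we are done. Otherwise, take a law of type $i-1$ at which $|T|=H\ge1$. Let $f(p)$ be the value of $T$ after moving mass $p\in[0,1/K]$ from outcome $0$ to outcome $i$, and let $H'=\max|f|$.

By Markov's inequality, $f$ varies by at most $H'/4$ on $[0,p_*]$. It also changes sign there, so $|f|\le H'/4$ on that interval. Hence $H'\ge4H$, and the maximum is attained at a law of type $i$. Induction on $i$ gives $\|T\|\ge4^K$, so $\log\|T\|\ge\lfloor N^{1/3}\rfloor$. ∎
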